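# THE VALUE OF AN EXACT ZERO IN LEARNING MEMORY EDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A memory editor trained by policy gradient receives no useful signal until it samples a useful edit. Information-Constrained Memory Evolution (ICME) gives up one codeword of its reward channel so that useless edits receive exactly zero reward. We ask what this choice is worth, and answer for tabular autoregressive editors. With an exact zero, a uniformly initialized editor finds a given $m$-token patch over $A$ symbols in about $A^m$ rounds. With any fixed finite-bit encoder that can return a nonzero reward at zero gain, it needs $\exp(\exp(\lambda_A m+o(m)))$ rounds, even if the encoder is unbiased. We compute $\lambda_A$, which does not depend on the learning rate, the noise level, or bounded initial preferences. For two symbols, $2^m$ rounds become $\exp(2^{m+o(m)})$. We also prove a central limit theorem, locate the threshold for how often zero may be misreported, and find the exact exponent when exponentially many patches are useful.

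## 1 INTRODUCTION

Language agents can improve by editing an external memory. ICME (Anonymous, 2027) trains its editor with constant-step REINFORCE (Williams, 1992). The reward is the utility gain of an edit, stochastically rounded to $r$ bits (Alistarh et al., 2017). The rounding grid has $2^r-1$ levels so that it contains zero.

ICME motivates this level as a way to avoid random updates, and analyzes the mean and covariance of a single update. Those quantities make the choice look minor. A grid using all $2^r$ codewords gives the same mean update and a smaller worst-case rounding variance. The unresolved question is what the zero level changes over a whole training run.

We study the *discovery time*, the first round in which the editor samples a useful patch. We make three contributions:

- **An exact zero saves a full exponential.** Without it, discovery time is doubly exponential in patch length. We determine the exponent and its Gaussian fluctuations (Theorem 2).
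- **Zero must be almost perfectly exact.** The slowdown begins when misreported zeros become more frequent than the useful patch itself (Theorem 2).
- **Many useful patches do not remove the slowdown.** We count the distinct patches that the editor tries. This gives the exponent for a random useful set of any exponentially small density (Theorem 3 and Corollary 1).

## 2 Related Work

**Exploration by REINFORCE.** Mei et al. (2024) prove that the gradient bandit converges at every constant learning rate. Robertson et al. (2025) show that every action is sampled infinitely often and extend convergence to finite-horizon problems. Liu et al. (2026) show that bandit convergence survives bounded reward shifts common to all actions. These results concern a fixed problem as time grows. We determine how the wait for the first sample grows with the horizon.

**Slow policy gradients and baselines.** Li et al. (2021) construct decision processes on which exact softmax gradients need time doubly exponential in the effective horizon. Our slowdown needs no misleading reward: with one useful patch, the expected update raises that patch's probability. Chung et al. (2021) show that baselines affect more than variance and can make natural policy gradient commit to a bad action. For ordinary REINFORCE, our results give the cost of a constant baseline error, with the same exponent for either sign.

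**Proof techniques.** Lattimore (2026) uses conservation of the logit sum and exponential moments to bound logits from below in a diffusion model. Baudry et al. (2025) analyze two-action bandits through the odds ratio. We adapt these ideas, a martingale of the type introduced by Azéma & Yor (1979), and the counting argument of Biggins (1977) for branching random walks.

## 3 Preliminary Study

**Why not use every codeword?** On $[-1,1]$, a uniform grid with $2^r$ levels lowers the worst-case rounding variance from $(2^r-2)^{-2}$ to $(2^r-1)^{-2}$. At zero gain, it returns $\pm1/(2^r-1)$ with equal probability. The following heuristic suggests the consequence. It is not used in the proofs.

**Each position takes a random power of the visit count.** With two tokens and uninformative rewards, the logit difference is a martingale. At magnitude $x$, it waits about $e^x$ visits between substantial moves. A given token therefore receives fewer than $t^z$ of $t$ visits if the difference reaches $-\ln t$ before $z\ln t$. Gambler's ruin gives this event probability $z/(1+z)$. Along a patch, these random powers multiply, so $\ln\ln t$ must be proportional to $m$.

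## 4 Method

**Overview.** We first determine how one prefix divides its visits among tokens, uniformly over reward sequences. We then compose this law down the tree of prefixes. Uniformity is needed because all positions in a patch share one reward.

**Setting.** A patch is a string in $\{1,\dots,A\}^m$, where $A\ge2$. Each prefix $w$ of length less than $m$ has logits $\theta^w\in\mathbb R^A$ and next-token law $\pi^w=\operatorname{softmax}(\theta^w)$. After sampling a patch and receiving reward $R$, the editor applies ICME's update. For every sampled prefix $w$, followed by token $a$,

$$\theta^w\leftarrow\theta^w+\eta R\,(e_a-\pi^w).\tag{1}$$

Some patches are *useful*, and all others have zero gain. For example, the bank resets after each edit, every patch adds a lesson, and the feedback task succeeds only with certain lessons. Let $\tau$ be the first round that samples a useful patch.

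**Assumption 1** (Feedback at zero gain)**.** The constants $\eta>0$, $h\in(0,1]$, and $b\ge0$ are fixed. Initial logits lie in $[-b,b]$ and are centered to sum to zero at each prefix. Each zero-gain patch receives an independent reward with law $\nu$, supported on $\{0\}\cup\{x:h\le|x|\le1\}$. Write $\rho=\nu(\{x\ne0\})$.

ICME has $\rho=0$. The $2^r$-level grid, the unbiased one-bit encoder, and a constant baseline error all have $\rho=1$.

The *neutral process* draws every reward from $\nu$. Its patches agree with those of the actual process through round $\tau$, so it suffices to analyze it.

### 4.1 The visit law at one prefix

Define a random variable $\zeta\in(0,1]$ by

$$\Pr(\zeta\le z)=G(z):=\Big(1-\frac1A\Big)\Big(\frac{2z}{1+z}\Big)^{2/A}\quad(0\le z<1),\qquad \Pr(\zeta=1)=\frac1A.\tag{2}$$

**Theorem 1** (Visit law)**.** *Run (1) at one prefix, initialized as in Assumption 1, with any deterministic rewards satisfying $h\le|R_s|\le1$. Let $N_t$ count the samples of a fixed token in $t\ge3$ visits, and put $L=\ln t$. For $0\le z\le1-L^{-1/4}$,*

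$$\big|\Pr(N_t\le t^z)-G(z)\big|\le CL^{-1/(2A)},\tag{3}$$

*where $C$ depends only on $(A,\eta,h,b)$.*

*Proof sketch.* All logits stay above a slowly falling floor, and at most two are far above it. The floor falls appreciably only when a single logit is high. These facts turn the visit count into a barrier problem for one logit, which an explicit approximate martingale solves (Appendices A.1–A.3).

## 5 Results

We address two questions:

- **RQ1: How long does discovery take without an exact zero?** (Section 5.1)
- **RQ2: Does it help if many patches are useful?** (Section 5.2)

### 5.1 RQ1: How long does discovery take without an exact zero?

Let $\lambda_A$ and $\sigma_A^2$ be the mean and variance of $-\ln\zeta$. Then

$$\lambda_A=\Big(1-\frac1A\Big)\int_0^\infty\Big(\frac2{1+e^x}\Big)^{2/A}dx\ \in\ \Big[\frac{A-1}2,\ \frac{A-1}2+\ln2\Big].\tag{4}$$

The bounds follow from $e^{-x}\le2/(1+e^x)\le\min\{1,2e^{-x}\}$. For two tokens, $\lambda_2=\ln2$ and $\sigma_2^2=\pi^2/6-\ln^22$.

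Suppose exactly one patch is useful. Let $P_j$ be the initial probability of completing it from its first $j$ tokens. Put $p=P_0$ and $k=\min\{j:P_j\ge\rho\}$.

**Theorem 2** (Discovery time)**.** *Under Assumption 1, let $m\to\infty$ with $A$ fixed. The useful patch, the initial logits, and $\nu$ may depend on $m$.*

*(i) If $\rho/p\to0$, then $p\tau$ converges in law to a unit exponential variable.*

*(ii) If $\rho/p\to\infty$, then $k\to\infty$ and*

$$\frac{\ln\ln(\rho\tau)-\lambda_Ak}{\sigma_A\sqrt k}\ \Longrightarrow\ \mathcal N(0,1).\tag{5}$$

*In particular, for fixed $\rho>0$, $(\ln\ln\tau-\lambda_Am)/(\sigma_A\sqrt m)\Rightarrow\mathcal N(0,1)$.*

*Proof sketch.* Along the useful patch, the iterated logarithm of the visit count is close to a random walk with steps $\ln\zeta$. Prefixes well beyond depth $k$ complete the patch before receiving their first nonzero reward (Appendix A.4).

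**Takeaway (RQ1).** A good initial policy does not compensate for an inexact zero. If every correct token starts with probability $0.99$, an exact zero gives mean discovery time $0.99^{-m}$. Any fixed $\rho>0$ gives the same doubly exponential rate as uniform initialization.

### 5.2 RQ2: Does it help if many patches are useful?

Let $D_t$ count the distinct patches in the first $t$ rounds of the neutral process. Put $\psi(\beta)=A\,\mathbb E\zeta^\beta$, which decreases from $A$ toward $1$ as $\beta$ grows from zero.

**Theorem 3** (Number of patches tried)**.** *Under Assumption 1, fix $A$ and $\nu$ with $\rho>0$. For all $\beta,\epsilon>0$, there is a constant $K$, independent of $m$ and $t$, such that*

$$\mathbb ED_t\le K(\psi(\beta)+\epsilon)^m\ln^\beta(1+t).\tag{6}$$

*If $x>0$ and $t=\lfloor\exp(e^{xm})\rfloor$, then in probability,*

$$\frac{\ln D_t}m\to f(x):=\inf_{\beta\ge0}\{\beta x+\ln\psi(\beta)\}.\tag{7}$$

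**Corollary 1** (Many useful patches)**.** *In the setting of Theorem 3, let each patch be useful independently with probability $e^{-\alpha m}$, where $0<\alpha<\ln A$. Then in probability,*

$$\frac{\ln\ln\tau}m\to\lambda_A(\alpha):=\sup_{\beta>0}\frac{\alpha-\ln\psi(\beta)}\beta>0.\tag{8}$$

With an exact zero and uniform initialization, the same problem takes $e^{\alpha m+o(m)}$ rounds, since the policy does not move before discovery.

**Takeaway (RQ2).** Reward noise makes the editor repeat itself. Trying exponentially many different patches takes doubly exponential time.

## 6 Conclusion

Reward encoders with the same expected gradient can differ by a full exponential in discovery time. For tabular autoregressive editors, this paper determines that difference and gives a quantitative reason for ICME's paired baseline and exact zero. How parameter sharing changes the result remains open.

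## AI USE STATEMENT

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## REFERENCES

D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

Anonymous. Information-constrained memory evolution for self-improving language agents. arXiv:2612.49604, 2027.

J. Azéma and M. Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 1979.

D. Baudry et al. Does stochastic gradient really succeed for bandits? *NeurIPS*, 2025.

J. D. Biggins. Chernoff's theorem in the branching random walk. *Journal of Applied Probability*, 14, 1977.

W. Chung, V. Thomas, M. C. Machado, and N. Le Roux. Beyond variance reduction: Understanding the true impact of baselines on policy optimization. *ICML*, 2021.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

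T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

Z. Liu, Y. Meng, Z. Zhao, X. Liu, and Y. Chen. Shared actors need not share critics: Effects of value mismatch in parallel reinforcement learning. arXiv:2608.26481, 2026.

J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári, and D. Schuurmans. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.

S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári, and J. Mei. REINFORCE converges to optimal policies with any learning rate. *NeurIPS*, 2025.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 1992.

## A PROOFS

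Positive constants $c,C$ depend only on $(A,\eta,h,b)$ and may change between lines. We write $\mathbb E_s$ for expectation given the first $s$ steps.

We repeatedly use one consequence of optional stopping. Suppose $X_s,\delta_s\ge0$ are adapted and $\mathbb E_sX_{s+1}\le X_s+\delta_s$. Then for every bounded stopping time $T$,

$$\Pr\Big(\max_{s\le T}X_s\ge x\Big)\le\frac1x\Big(X_0+\mathbb E\sum_{s<T}\delta_s\Big).\tag{9}$$

### A.1 The shape of the logits

Work in the setting of Theorem 1, counting token $1$. Enlarging $C$ in (3) lets us assume that $L$ is large. Put $d=\sqrt L$ and run the process for $n=t^2$ steps, extending the rewards if necessary.

Write $\theta_{s+1}=\theta_s+\eta R_{s+1}v_s$, where $v_s=e_a-\pi_s$ and $a\sim\pi_s$. The logits form a martingale with bounded increments and zero sum. Define

$$Z_s=\sum_ae^{\theta_s(a)}\ge A,\qquad\Lambda_s=1+\sum_{j<s}\frac1{Z_j},\qquad u_s=\ln\Lambda_s.$$

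The value $u_{s+1}$ is known at time $s$. Since $x/2\le\ln(1+x)\le x$ on $[0,1]$,

$$0<u_{s+1}-u_s\le\frac1{Z_s\Lambda_s}\le\frac12,\qquad u_n\le2L,\qquad\sum_{s<n}\frac1{Z_s\Lambda_s}\le4L.\tag{10}$$

**Lemma 1** (Floor and two high logits)**.** *The event $\mathcal G$ on which the following hold for all $s\le n$ has probability at least $1-C/L$:*

*(a) every logit is at least $-u_s-d$;*

*(b) at most two logits exceed $-u_s+d$;*

*(c) $\sum_{j\le s}(1-\max_a\pi_j(a))\le L^4$.*

*Proof.* (a) Let $Y_s=e^{-\theta_s(a)}$. The variable $v_s(a)$ is bounded and centered, with variance at most $\pi_s(a)$. Hence

$$\mathbb E_sY_{s+1}\le Y_s(1+C\pi_s(a))=Y_s+C/Z_s.$$

Thus $Y_s/\Lambda_s$ has drift at most $C/(Z_s\Lambda_s)$. By (9) and (10), it reaches $e^d$ with probability at most $CLe^{-d}$.

(b) Fix a set $B$ of three tokens. Dropping the time index, put $W=\sum_{a\in B}e^{-\theta(a)}$ and $\omega_a=e^{-\theta(a)}/W$. Then $\omega_a\pi(a)=1/(WZ)$ for every $a\in B$, so

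$$\mathbb E_s\sum_{a\in B}\omega_av(a)^2=\frac{3-\pi(B)}{WZ},\qquad\mathbb E_s\Big(\sum_{a\in B}\omega_av(a)\Big)^2\le\sum_{a\in B}\omega_a^2\pi(a)=\frac1{WZ}.$$

Subtracting gives $\mathbb E_s\operatorname{Var}_\omega(v)\ge1/(WZ)$.

The increment of $\ln W$ is $J=\ln\sum_{a\in B}\omega_ae^{-\eta Rv(a)}$. A centered variable $Q$ with $|Q|\le2\eta$ satisfies $\ln\mathbb Ee^Q\ge c\,\mathbb EQ^2$. Using $|R|\ge h$,

$$J\ge-\eta R\sum_{a\in B}\omega_av(a)+c\operatorname{Var}_\omega(v).$$

Also $|J|\le C\sum_{a\in B}\omega_a|v(a)|$. Therefore $\mathbb E_sJ\ge c/(WZ)$ and $\mathbb E_sJ^2\le C/(WZ)$. For a small constant $\gamma\in(0,1]$, Taylor expansion gives $\mathbb E_se^{-\gamma J}\le1-c/(WZ)$.

The process $X_s=(\Lambda_s/W_s)^\gamma$ then satisfies

$$\mathbb E_sX_{s+1}-X_s\le\frac{X_s}{Z_s}\Big(\frac1{\Lambda_s}-\frac c{W_s}\Big)\le\frac C{Z_s\Lambda_s}.$$

The last step holds because the bracket is positive only when $X_s\le C$. If all three logits in $B$ exceed $-u_s+d$, then $X_s\ge(e^d/3)^\gamma$. By (9), this ever happens with probability at most $CLe^{-\gamma d}$.

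(c) The drift of $\|\theta_s\|_2^2$ is

$$\eta^2R_{s+1}^2(1-\|\pi_s\|_2^2)\ge\eta^2h^2(1-\max_a\pi_s(a)).$$

Stop at $n$ or at the first failure of (a). The zero sum and bounded increments give $\|\theta_s\|_2\le CL$ through that time. The stopped sum in (c) therefore has mean at most $CL^2$. Markov's inequality and a union bound over tokens and triples finish the proof. □

Call $s$ a *corner time* if the second-largest logit is at most $-u_s+d$. If (a) holds at a corner time, the largest logit is within $(A-1)d$ of $(A-1)u_s$, and all others are within $d$ of $-u_s$.

**Lemma 2** (Motion of the floor)**.** *On $\mathcal G$, the total increase of $u$ at non-corner times before $n$ is at most $1/L$. Moreover, $|Au_s-\ln s|\le Cd$ for $1\le s\le n$.*

*Proof.* At a non-corner time, let $a$ be the second-ranked token. Then

$$\frac1{Z_s\Lambda_s}=\pi_s(a)e^{-\theta_s(a)-u_s}\le(1-\max_{a'}\pi_s(a'))e^{-d}.$$

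By (c), these terms sum to at most $L^4e^{-d}\le1/L$.

By (a) and the zero sum, $Z_j\le\Lambda_s^{A-1}e^{Cd}$ for $j<s$. Summing $1/Z_j$ gives $\Lambda_s^A\ge se^{-Cd}$, which is the lower bound.

For the upper bound, put $u^*=(\ln s)/A+d$. At a corner time $j<s$ with $u_j\ge u^*$, the increment of $u$ is at most $e^{-Au_j+(A-1)d}\le1/s$. Adding these increments, the non-corner increments, and the overshoot at $u^*$ gives $u_s\le u^*+3$. □

### A.2 From visit counts to a barrier

Define

$$M_s=2\theta_s(1)-(A-2)u_s,\qquad T_y=\inf\{s:M_s\ge y\}.$$

Whenever (a) holds,

$$M_s\le Au_s+Cd,\qquad\text{and } M_s\ge Au_s-Cd\text{ at a corner time with token 1 on top}.\tag{11}$$

**Lemma 3** (Barrier reduction)**.** *Put $d'=(A+2)d$. For $y\ge d'$,*

$$\Pr(T_{y-d'}>t)-C/L\le\Pr(N_t\le e^y)\le\Pr(T_{y+d'}>t)+C/L.$$

*Proof.* Let $\mu_s=\theta_s(1)-\max_{a\ne1}\theta_s(a)$. On $\mathcal G$, the lowest $A-2$ logits are within $d$ of $-u_s$. If token 1 is among the top two, the zero sum gives $|\mu_s-M_s|\le(A-2)d$. Otherwise $\mu_s\le0$ and $M_s\le2d$. In both cases,

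$$|(\mu_s)_+-(M_s)_+|\le Ad.\tag{12}$$

We always have $\pi_s(1)\le(1-\max_a\pi_s(a))e^{(\mu_s)_+}$. On $\mathcal G\cap\{T_{y-d'}>t\}$, it follows that

$$\sum_{s<t}\pi_s(1)\le L^4e^{y-2d}\le e^{y-d}.$$

The count $N_s$ has drift $\pi_s(1)$. Apply (9), stopping at $t$ or just before the accumulated drift exceeds $e^{y-d}$. The event just considered and $\{N_t>e^y\}$ occur together with probability at most $e^{-d}$. This proves the first inequality.

For the second, let $O_s=\pi_s(1)/(1-\pi_s(1))\ge e^{\mu_s}/A$. The increment of $\ln O_s$ has magnitude at most $2\eta\|v_s\|_\infty$, and $\mathbb E_s\|v_s\|_\infty\le2(1-\pi_s(1))$. Hence

$$\mathbb E_sO_{s+1}\le O_s+C\pi_s(1).$$

Let $T$ be the first time $N_s>e^y$, capped at $t$. Then $\mathbb E\sum_{s<T}\pi_s(1)=\mathbb EN_T\le e^y+1$. On $\mathcal G\cap\{N_t\le e^y,\ T_{y+d'}\le t\}$, (12) gives $\max_{s\le T}O_s\ge e^{y+d}$. By (9), this has probability at most $Ce^{-d}$. □

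### A.3 Solving the barrier problem

**Lemma 4** (Barrier probability)**.** *For $\frac12L^{3/4}\le y\le L-\frac12L^{3/4}$,*

$$\Pr(T_y>t)=G(y/L)+O(d/y).$$

*Proof.* Let $\ell=L\pm C_1d$, where the constant $C_1$ is chosen at the end. Let $S_\ell$ be the first corner time with $Au_s\ge\ell$. By Lemma 2 and (10), on $\mathcal G$ we have $S_\ell<n$ and $Au_{S_\ell}\le\ell+2A$.

For $y\le U\le2AL$, define

$$g(U)=\Big(\frac{U+y}{\ell+y}\Big)^{2/A},$$

$$F(x,U)=g(U)-(Ax+U)g'(U)=g(U)\,\frac{y-2x+(A-2)U/A}{U+y}.\tag{13}$$

On this range, $g\le C$, $g'\le C/y$, and $|g''|\le C/(U+y)^2$.

Put $V_s=\max\{Au_s,y\}$ and $X_s=F(\theta_s(1),V_s)$. Since $F$ is affine in $x$ and $V_{s+1}$ is known at time $s$,

$$\mathbb E_sX_{s+1}-X_s=-\int_{V_s}^{V_{s+1}}(A\theta_s(1)+U)\,g''(U)\,dU.\tag{14}$$

Whenever this interval has positive length, it lies inside $[Au_s,Au_{s+1}]$.

**Total drift.** Let $T$ be the minimum of $T_y$, $S_\ell$, $n$, and the first failure of (a)–(c). We bound the sum of the absolute values of (14) over $s<T$ in three parts.

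- At corner times with token 1 not on top, $|A\theta_s(1)+U|\le Cd$. These times contribute at most $Cd\int_y^{2AL}|g''|\le Cd/y$.
- At corner times with token 1 on top, (11) and $M_s<y$ give $V_{s+1}\le y+Cd$. The intervals have total length at most $Cd$, and the integrand has magnitude at most $C/y$.
- At non-corner times, the intervals have total length at most $A/L$, by the first calculation in Lemma 2. The integrand has magnitude at most $CL/y^2$.

Optional stopping now gives

$$\mathbb EX_T=X_0+O(d/y)=(1-1/A)\,g(y)+O(d/y).\tag{15}$$

**Terminal value.** Always $|X_T|\le CL/y$, so the complement of $\mathcal G$ contributes $O(1/y)$. On $\mathcal G$, there are two cases.

If $T_y\le S_\ell$, then $M_T=y+O(1)$, and (11) gives $0\le V_T-Au_T\le Cd$. The second form in (13) gives $X_T=O(d/y)$.

If $S_\ell<T_y$, token 1 is not on top, since otherwise (11) would give $M_T\ge\ell-Cd>y$. Thus $V_T=\ell+O(1)$ and $|A\theta_T(1)+V_T|\le Cd$. The first form in (13) gives $X_T=1+O(d/y)$.

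Combining these cases with (15),

$$\Pr(S_\ell<T_y)=G(y/\ell)+O(d/y).$$

By Lemma 2, a large enough $C_1$ ensures $S_{L-C_1d}\le t\le S_{L+C_1d}$ on $\mathcal G$. The lemma follows because $G(z)$ is Lipschitz in $\ln z$. □

*Complete proof of Theorem 1.* For $L^{-1/4}\le z\le1-L^{-1/4}$, Lemmas 3 and 4 give an error of $O(L^{-1/4})$. For smaller $z$, monotonicity bounds both terms in (3) by $G(L^{-1/4})+O(L^{-1/4})=O(L^{-1/(2A)})$. □

### A.4 Composition along a patch

Call a round *active* if its reward is nonzero. Inactive rounds change no logits. Deleting them gives the *active process*, which is independent of the times at which active rounds occur.

Condition on its rewards, and give each prefix its own independent sampling randomness. The first $j$ tokens of every round depend only on the rewards and the randomness at depths below $j$. Given these tokens, the subtrees at depth $j$ therefore evolve independently, each with a fixed number of visits and a fixed reward sequence. So Theorem 1 applies conditionally at every prefix.

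Fix a patch and $t$ active rounds. Let $N^{(j)}$ count the visits to its length-$j$ prefix, and put $L_j=\ln\max\{1,N^{(j)}\}$. Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$.

**Lemma 5** (Product approximation and extinction)**.** *Let $L_*\ge2$, $\epsilon=L_*^{-1/4}$, and $\delta=CL_*^{-1/(2A)}$. Then*

$$\Pr\Big(L_0(1-\epsilon)^j\prod_{i\le j}\zeta_i\ge L_*\Big)-j\delta\le\Pr(L_j\ge L_*)\le\Pr\Big(L_0\prod_{i\le j}\zeta_i\ge L_*\Big)+j\delta.\tag{16}$$

*Moreover, given the first $j$ tokens of all rounds,*

$$\mathbb E\ln(1+N^{(j+1)})\le(1-c)\ln(1+N^{(j)}).\tag{17}$$

*Proof.* When $L_{i-1}\ge L_*$, put $\zeta'=L_i/L_{i-1}\in[0,1]$. Theorem 1 and the Lipschitz continuity of $G$ near $1$ give, conditionally and for every $z$,

$$\Pr(\zeta\le z)-\delta\le\Pr(\zeta'\le z)\le\Pr((1-\epsilon)\zeta\le z)+\delta.$$

Thus every nondecreasing $\chi:[0,1]\to[0,1]$ satisfies

$$\mathbb E\chi((1-\epsilon)\zeta)-\delta\le\mathbb E\chi(\zeta')\le\mathbb E\chi(\zeta)+\delta.$$

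Replace the ratios $L_i/L_{i-1}$ one at a time, from $i=j$ down to $1$. At each step, take $\chi(z)$ to be the probability that $L_{i-1}z$ times the factors already replaced is at least $L_*$. This function vanishes when $L_{i-1}<L_*$, so each replacement costs at most $\delta$. This proves (16).

As $N^{(j)}\to\infty$, Theorem 1 shows that $\ln(1+N^{(j+1)})/\ln(1+N^{(j)})\in[0,1]$ converges in law to $\zeta$, uniformly over rewards and initial logits. Since $\mathbb E\zeta<1$, (17) holds above some constant count $N_0$. Below $N_0$, the logits stay bounded, so $N^{(j+1)}=0$ with probability at least $c$. Together with $N^{(j+1)}\le N^{(j)}$, this proves (17). □

*Complete proof of Theorem 2.* Every initial token probability lies in $[c,1-c]$. Hence $p\to0$ and $c\le P_j/P_{j+1}\le1-c$.

**Part (i).** Until the first update, each round finds the useful patch with probability $p$ and is independently active with probability $\rho$. So $\tau$ can be coupled to a geometric variable of mean $1/p$, with failure probability at most $\rho/p$.

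**Part (ii): active rounds.** Let $H_j$ be the number of active rounds until one begins with the first $j$ useful tokens. Fix $x\in\mathbb R$ and set

$$t=\big\lfloor\exp\exp(\lambda_Aj+x\sigma_A\sqrt j)\big\rfloor,\qquad L_*=j^{4A},\qquad j'=j-\lceil\ln^2j\rceil.$$

By (17) and Markov's inequality,

$$\Pr(L_j\ge L_*)\le\Pr(H_j\le t)\le\Pr(L_{j'}\ge L_*)+C(1-c)^{j-j'}L_*.$$

The last term tends to zero as $j\to\infty$. In (16), both $j\delta$ and $j\epsilon$ tend to zero, while $\ln L_*$ and $j-j'$ are $o(\sqrt j)$. The variable $-\ln\zeta$ has an exponential tail and positive variance. By the central limit theorem, both bounds tend to the standard normal distribution function at $x$. Hence

$$\frac{\ln\ln H_j-\lambda_Aj}{\sigma_A\sqrt j}\Rightarrow\mathcal N(0,1).\tag{18}$$

**Part (ii): all rounds.** Let $\widetilde H_j$ be the index of that active round among all rounds. The gaps between active rounds are independent geometric variables of mean $1/\rho$. Chebyshev's inequality, conditional on $H_j$, gives $\rho\widetilde H_j/H_j\to1$ in probability.

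The subtree at the length-$j$ useful prefix keeps its initial logits through the sampling step of round $\widetilde H_j$. Until then, each visit completes the patch with probability $P_j$ and is independently active with probability $\rho$. Therefore

$$\Pr(\tau\le\widetilde H_j,\ \tau<\infty)\le P_j/\rho,\qquad\Pr(\tau>\widetilde H_j)\le\rho/P_j.$$

Also $\tau\le\widetilde H_m$ always.

Since $\rho\le P_k\le pc^{-k}$, we have $k\to\infty$. Put $j_-=k-\lceil k^{1/4}\rceil$ and $j_+=\min\{m,k+\lceil k^{1/4}\rceil\}$. The geometric growth of $P_j$ gives $\widetilde H_{j_-}\le\tau\le\widetilde H_{j_+}$ with probability tending to one. Since $j_\pm=k+o(\sqrt k)$, (18) implies (5).

Finally, for fixed $\rho$, the inequality $\rho\le P_k\le(1-c)^{m-k}$ gives $k=m-O(1)$. □

### A.5 Counting distinct patches

*Complete proof of Theorem 3.* **Upper bound.** First consider the active process. If a prefix receives $N$ visits, let $N_a$ be the number that continue with token $a$. By Theorem 1, there is $N_0\ge1$ such that

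$$\sum_a\mathbb E\ln^\beta(1+N_a)\le(\psi(\beta)+\epsilon)\ln^\beta(1+N)\qquad(N>N_0).$$

Put $\varphi(N)=\min\{N,K_0\ln^\beta(1+N)\}$, with $K_0$ so large that $\varphi(N)=N$ for $N\le N_0$. Then for every $N$,

$$\sum_a\mathbb E\varphi(N_a)\le(\psi(\beta)+\epsilon)\varphi(N).$$

If $\varphi(N)=N$, this follows from $\sum_aN_a=N$ and $\psi\ge1$. Otherwise $N>N_0$, and the preceding bound applies.

Iterate over $m$ levels and use $\varphi(N)\ge1$ for $N\ge1$. This proves (6) for the active process. In the full process, the first appearance of a patch is active with probability $\rho$, so (6) holds with $K=K_0/\rho$. Markov's inequality then gives the upper bound in (7).

**Lower bound.** With probability tending to one, at least $\lfloor\rho t/2\rfloor$ rounds are active. We use only that many active rounds.

The function $f$ is concave, hence continuous on $(0,\infty)$. It is positive there because $\psi(\beta)>1$ for all finite $\beta$ and $\beta x\to\infty$. Cramér's theorem (Dembo & Zeitouni, 1998, Theorem 2.2.3), applied to $-\ln\zeta$, gives for every $x'>0$

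$$\lim_{j\to\infty}\frac1j\ln\Big[A^j\Pr\Big(\prod_{i\le j}\zeta_i>e^{-jx'}\Big)\Big]=f(x').$$

Fix $0<x'<x''<x$ and $0<\epsilon<f(x')$. Choose $j$ so that the bracket is at least $4\kappa$, where $\kappa=e^{j(f(x')-\epsilon)}\ge1$.

Call a prefix at depth $ij\le m$ *good* if the logarithm of its visit count is at least $e^{x''m-ijx'}$. These thresholds tend to infinity uniformly in $i$. Apply (16) within the subtree of a good prefix. For large $m$, it has at least $3\kappa$ good descendants $j$ levels below, in conditional expectation.

The descendant counts are conditionally independent and at most $A^j$. By Chebyshev's inequality, $q$ good prefixes produce fewer than $2\kappa q$ good descendants with probability at most $A^{2j}/q$.

For any fixed $i_0$, (16) and $x>x''$ show that all $A^{i_0j}$ prefixes at depth $i_0j$ are good with probability tending to one. Every good prefix extends to a sampled patch. Summing the failure probabilities over later generations gives

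$$\Pr\big(D_t\ge\kappa^{\lfloor m/j\rfloor-i_0}\big)\ge1-2A^{2j-i_0j}-o(1).$$

Since $i_0$ is arbitrary, $\ln D_t/m\ge f(x')-2\epsilon$ with probability tending to one. Let $\epsilon\downarrow0$ and $x'\uparrow x$. □

*Complete proof of Corollary 1.* The useful set is independent of the neutral process, so

$$\Pr(\tau>t)=\mathbb E(1-e^{-\alpha m})^{D_t}.\tag{19}$$

We have $\lambda_A(\alpha)>0$ because $\psi(\beta)\to1$. Jensen's inequality gives $\ln\psi(\beta)\ge\ln A-\beta\lambda_A$, so $\lambda_A(\alpha)\le\lambda_A$.

If $0<x<\lambda_A(\alpha)$, then $f(x)<\alpha$ by definition. If $x>\lambda_A(\alpha)$, then

$$\beta x+\ln\psi(\beta)\ge\max\{\alpha+\beta(x-\lambda_A(\alpha)),\ \ln A-\beta\lambda_A\},$$

so $f(x)>\alpha$. At $t=\lfloor\exp(e^{xm})\rfloor$, (7) shows that (19) tends to one in the first case and to zero in the second. □

### A.6 Interpretation and numerical scale

The results are asymptotic in $m$. The limiting exponents do not depend on $\eta$, $h$, or $b$, but the speed of convergence does.

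In the neutral process, each prefix satisfies $\mathbb E\|\theta_t-\theta_0\|_2^2\le\eta^2t\,\mathbb ER^2$. Noise therefore needs on the order of $1/(\eta^2\mathbb ER^2)$ rounds or more to move its logits appreciably. ICME's experiments use a shared-parameter editor with $\eta=10^{-6}$ and 768 rounds by default, and the theorems make no prediction for those runs. They describe a tabular editor trained at a constant rate for as long as a rare useful edit requires.
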